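# Characterization of the spectral barrier trajectories that converge to the analytic center in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without strict complementarity, the central path of a semidefinite program may miss the analytic center of the optimal set. This paper determines how the condition $XS=\mu I$ has to be changed to prevent this. We replace it by $S=g_\mu(X)$, where each $g_\mu$ is an arbitrary decreasing bijection of the positive half-line. We give a necessary and sufficient condition for the resulting trajectory to converge to the primal and dual analytic centers on every problem that is primal and dual strictly feasible. The essential requirement is that the complementarity product be negligible at every intermediate scale with a rational exponent. The condition is met by $XS=\mu(X+S)^\beta$ when $\beta\to0$ and $\beta\ln(1/\mu)\to\infty$. We also give a path-following method, started near the central path, whose iterates converge to the primal analytic center on every such problem. It retains the standard $O(\sqrt n\ln(1/\epsilon))$ iteration bound for the objective value.

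**Key words.** Semidefinite programming, interior method, barrier trajectory, analytic center, strict complementarity.

**AMS subject classifications.** 90C22, 90C51, 90C25.

## 1. Introduction

The subject of this paper is the semidefinite program

$$\begin{array}{ll}\underset{X\in\mathcal S^n_+}{\text{minimize}}&\operatorname{trace}(CX)\\ \text{subject to}&\operatorname{trace}(A^{(i)}X)=b_i,\quad i=1,\dots,m,\end{array}\tag{1.1}$$

together with its dual

$$\begin{array}{ll}\underset{y\in\mathbb R^m,\ S\in\mathcal S^n_+}{\text{maximize}}&b^Ty\\ \text{subject to}&\sum_{i=1}^m y_iA^{(i)}+S=C.\end{array}\tag{1.2}$$

All matrices are real and symmetric, $\mathcal S^n_+$ is the positive semidefinite cone, and $\mathcal S^n_{++}$ is its interior. We identify a dual solution with its matrix $S$ and allow $m=0$. The dual is then itself a problem of the form (1.1). One assumption is made on the data.

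**Assumption 1.** *There are a primal feasible $X^0\in\mathcal S^n_{++}$ and a dual feasible $S^0\in\mathcal S^n_{++}$.*

Under this assumption the two optimal values agree, and both optimal sets are nonempty and compact. Let $p$ and $n-q$ be the largest ranks of a primal and of a dual optimal solution. Then $p\le q$, and *strict complementarity* means that $p=q$. There are matrices $Q_1\in\mathbb R^{n\times p}$ and $Q_3\in\mathbb R^{n\times(n-q)}$ with orthonormal columns such that the primal optimal solutions have the form $Q_1UQ_1^T$ and the dual ones the form $Q_3WQ_3^T$. The *analytic center* of the primal optimal set is given by the solution to

$$\begin{array}{ll}\underset{U\in\mathcal S^p_{++}}{\text{maximize}}&\ln\det U\\ \text{subject to}&Q_1UQ_1^T\text{ is optimal for (1.1)}.\end{array}\tag{1.3}$$

The dual analytic center is defined likewise.

The central path consists of the feasible pairs $(X^c(\mu),S^c(\mu))$ with $X^c(\mu)S^c(\mu)=\mu I$. In linear programming its limit is the analytic center; see, e.g., Adler and Monteiro [1]. Gonzaga and Tapia [8] proved the same for the iterates of the Mizuno–Todd–Ye method. Goldfarb and Scheinberg [7] stated the result on the path for semidefinite programming. It holds under strict complementarity, see Luo, Sturm and Zhang [13], but Halická, de Klerk and Roos [9] found a counterexample to the general statement. Sporre and Forsgren [18] showed that the true limit minimizes $-\ln\det U+\operatorname{trace}(M_0U^{-1})$ over the optimal set, where $M_0$ has to be extracted from the asymptotics of the path. Further descriptions of the limit are given by Halická, de Klerk and Roos [10] and da Cruz Neto, Ferreira and Monteiro [5]. For expansions of ordinary and weighted central paths in fractional powers of $\mu$, see Basu and Mohammad-Nezhad [4] and Mohammad-Nezhad, Sampourmahani and Terlaky [14].

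The descriptions in [5, 10, 18] keep the path and correct the center. We keep the center and ask which corrections of the path make the extra term disappear on all problems. By a *rule* we mean a family of decreasing bijections $g_\mu:(0,\infty)\to(0,\infty)$, given for small positive $\mu$. Nothing is assumed about the dependence on $\mu$. The *trajectory* of the rule is defined by

$$X(\mu)\in\mathcal S^n_{++}\text{ is primal feasible},\qquad S(\mu)=g_\mu(X(\mu))\text{ is dual feasible},\tag{1.4}$$

where $g_\mu$ acts on the eigenvalues. These are the optimality conditions for the barrier term $\operatorname{trace}\theta_\mu(X)$ with $\theta_\mu'=-g_\mu$. The central path corresponds to $g_\mu(x)=\mu/x$.

For $a\in[0,1]$, let $\nu_a=\nu_a(\mu)$ be the unique positive solution to

$$g_\mu(\nu^a)=\nu^{1-a}.\tag{1.5}$$

Thus $\nu_a$ is the product $xs$ at a certain point of the curve $s=g_\mu(x)$. The end values $\nu_0=g_\mu(1)$ and $\nu_1=g_\mu^{-1}(1)$ are the products at $x=1$ and at $s=1$.

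Our main result, Theorem 3.2, states that the trajectory converges to the two analytic centers on all problems satisfying Assumption 1, of all orders $n$, if and only if two conditions hold. First, $\nu_0$ and $\nu_1$ tend to zero, and the two ends of the curve are asymptotically the hyperbolas $xs=\nu_0$ and $xs=\nu_1$. Second,

$$\nu_a=o(\min\{\nu_0,\nu_1\})\quad\text{for every rational }a\in(0,1).$$

The central path has $\nu_a=\mu$ for all $a$, so it fails the second condition, but small modifications of it succeed. Our second result, Theorem 6.1, shows that iterates started near the central path can be made to converge to the analytic center without losing the standard iteration bound for the objective value.

Limits of general barrier trajectories in linear and convex programming are studied by Auslender, Cominetti and Haddou [3]. For a fixed barrier that is continuous up to the boundary, the limit minimizes the barrier over the optimal set by a classical selection principle; see Attouch [2]. In semidefinite programming, López and Ramírez [12] prove convergence for a class of spectral barriers, and Ferreira, Oliveira and Silva [6] treat the entropy. We know of no earlier necessary and sufficient condition of the kind given here.

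After fixing notation, we introduce a family of examples in Section 1.2. Sufficiency is derived in Section 2, and the characterization is completed in Section 3. Particular rules are discussed in Section 4 and the strict complementarity case in Section 5. The method is given in Section 6, and Section 7 contains a summary.

### 1.1. Notation and known facts

We write $\langle X,S\rangle=\operatorname{trace}(XS)$ and use the Frobenius norm. Unless otherwise stated, $O$, $o$, $\Theta$ and $\sim$ refer to $\mu\to0^+$, with constants that may depend on the problem and the rule. Let $\mathcal L$ be the space of symmetric $D$ with $\langle A^{(i)},D\rangle=0$ for all $i$. A matrix $S\succeq0$ is dual feasible exactly when $S-C\perp\mathcal L$.

For feasible $X$ and $S$, the errors in objective value are $\Delta_P(X)=\langle X,S^*\rangle$ and $\Delta_D(S)=\langle X^*,S\rangle$, where $X^*$ and $S^*$ are arbitrary optimal solutions. They satisfy

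$$\langle X,S\rangle=\Delta_P(X)+\Delta_D(S).\tag{1.6}$$

Two known facts are used. The first is the error bound of Sturm [19]. There is a $\delta\in(0,1]$ such that, on bounded sets of feasible points, the distances to the respective optimal sets satisfy

$$\operatorname{dist}(X)=O(\Delta_P(X)^\delta),\qquad \operatorname{dist}(S)=O(\Delta_D(S)^\delta).\tag{1.7}$$

The value $\delta=2^{-n}$ is always admissible, and $\delta=1/2$ is admissible under strict complementarity.

The second concerns the eigenvalues $\xi_1(\mu)\ge\dots\ge\xi_n(\mu)$ of $X^c(\mu)$. These are positive semialgebraic functions of $\mu$ and hence have Puiseux expansions; see, e.g., [4]. Therefore

$$\xi_i(\mu)=\Theta(\mu^{d_i})\quad\text{with }d_i\text{ rational}.\tag{1.8}$$

The central path converges to a pair of ranks $p$ and $n-q$, see [7, 9], and $S^c(\mu)$ has the eigenvalues $\mu/\xi_i(\mu)$. It follows that $d_i=0$ for $i\le p$, that $0<d_i<1$ for $p<i\le q$, and that $d_i=1$ for $i>q$.

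### 1.2. An illustrative example

Let $0<k<N$ be integers. For $z=(z_0,\dots,z_{2N})$, let $H(z)=(z_{i+j})_{i,j=0}^N$ be the Hankel matrix, and number the unit vectors $e_0,\dots,e_N$. Consider

$$\begin{array}{ll}\text{minimize}&z_{2N}\\ \text{subject to}&X=\operatorname{diag}\bigl(2-z_0,\ H(z),\ z_{2k}\bigr)\succeq0.\end{array}\tag{1.9}$$

The structure of $X$ is described by linear equations, so the problem has the form (1.1). The moments of the standard normal distribution give a strictly feasible point.

If $H(z)\succ0$, its principal minors of order two give $z_{2j}^2\le z_{2j-2}z_{2j+2}$, so that $\ln z_{2j}$ is convex in $j$. By continuity,

$$H(z)\succeq0\quad\text{implies}\quad z_{2j}\le z_0^{1-j/N}z_{2N}^{j/N},\qquad 0<j<N.\tag{1.10}$$

The optimal solutions are therefore $\operatorname{diag}(2-u,u,0,\dots,0)$ with $0\le u\le2$. This set is nonempty and bounded, so the dual is strictly feasible and Assumption 1 holds. The analytic center has $u=1$.

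On the trajectory of any rule we have $S=\operatorname{diag}(r,T,s)$, where $r=g_\mu(2-z_0)$, $T=g_\mu(H(z))$ and $s=g_\mu(z_{2k})$. Dual feasibility reads

$$\langle T,H(h)\rangle=h_{2N}+rh_0-sh_{2k}\quad\text{for all }h\in\mathbb R^{2N+1}.\tag{1.11}$$

For $h_j=(2N-j)z_j$ we have $H(h)=DH(z)+H(z)D$ with $D=\operatorname{diag}(N,N-1,\dots,0)$. Hence

$$\operatorname{trace}(DH(z)T)+(N-k)\,sz_{2k}=Nrz_0.\tag{1.12}$$

On the central path, $H(z)T=\mu I$ and $sz_{2k}=r(2-z_0)=\mu$. For $N=2$ and $k=1$, equation (1.12) then gives $z_0=4/3$ for every $\mu$, and the analytic center is missed. The cause is that eigenvalues which vanish in both $X$ and $S$ contribute to the left-hand side as much as the eigenvalue which stays positive.

## 2. Derivation of a sufficient condition

It costs nothing to allow centers other than the analytic one, and this lets the results cover other common barriers.

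**Definition 2.1.** *A rule is* regular *if $\nu_0\to0$, $\nu_1\to0$ and*

$$g_\mu(x)/\nu_0\to\pi(x),\qquad g_\mu^{-1}(s)/\nu_1\to\sigma(s)\qquad\text{for all }x,s>0,$$

*where $\pi$ and $\sigma$ are positive, continuous and strictly decreasing, and tend to infinity at zero.*

By monotonicity the convergence is locally uniform, and $\pi(1)=\sigma(1)=1$. The *$\pi$-center* of the primal optimal set is defined by (1.3) with the strictly concave objective $\operatorname{trace}\Pi(U)$, where $\Pi'=\pi$. It exists by the argument of Lemma 2.1 below. It is the unique optimal solution $Q_1UQ_1^T$ with $U\succ0$ and

$$\langle\pi(U),V-U\rangle\le0\quad\text{whenever }Q_1VQ_1^T\text{ is optimal}.\tag{2.1}$$

For $\pi(x)=1/x$ it is the analytic center. We begin by verifying that trajectories exist and approach the optimal sets.

**Lemma 2.1.** *Let Assumption 1 hold. For every rule and every $\mu$, the system (1.4) has a unique solution. If the rule is regular, then $X(\mu)$ and $S(\mu)$ are bounded as $\mu\to0^+$, and $\langle X(\mu),S(\mu)\rangle\to0$.*

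**Proof.** Let $\theta'=-g_\mu$, and extend $\theta$ to zero by its limit, which may be $+\infty$. The function $\langle S^0,X\rangle+\operatorname{trace}\theta(X)$ is convex and lower semicontinuous on $\mathcal S^n_+$. On $\mathcal S^n_{++}$ it is strictly convex with gradient $S^0-g_\mu(X)$; see Lewis [11]. It is coercive, since $\theta(x)/x\to0$ as $x\to\infty$. Hence it has a minimizer $X$ over the feasible set.

Let $c>0$ be a lower bound on the eigenvalues of $X^0$ and $S^0$. Put $X_\alpha=X+\alpha(X^0-X)$ for $0<\alpha<1$, and let $x_i$ be its eigenvalues. Then

$$(1-\alpha)\frac{d}{d\alpha}\operatorname{trace}\theta(X_\alpha)=-\langle g_\mu(X_\alpha),X^0-X_\alpha\rangle\le-\sum_i g_\mu(x_i)(c-x_i).$$

If $X$ were singular, the right-hand side would tend to $-\infty$ as $\alpha\to0^+$, contradicting minimality. So $X\succ0$, and (1.4) is the optimality condition. This proves existence and uniqueness.

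Now let the rule be regular, write $X=X(\mu)$ and $S=S(\mu)$, and fix $\eta\in(0,c/2)$. Eventually $g_\mu(\eta)\le\eta$, so that $\min\{x,g_\mu(x)\}\le\eta$ for all $x$. Thus $\langle X,S\rangle\le\eta\operatorname{trace}(X+S)$. From $\langle X-X^0,S-S^0\rangle=0$ we get

$$c\operatorname{trace}(X+S)\le\langle X,S\rangle+\langle X^0,S^0\rangle.$$

Hence $\operatorname{trace}(X+S)\le2\langle X^0,S^0\rangle/c$. Since $\eta$ is arbitrary, $\langle X,S\rangle\to0$. ∎

The idea of the derivation is to measure an arbitrary trajectory against the central path. This is how the rational exponents enter.

**Lemma 2.2.** *Let Assumption 1 hold, let $\omega\to0^+$, and let $Y\succeq0$ vary with $\omega$. If $\langle Y,S^c(\omega)\rangle=O(\omega)$, the $i$th largest eigenvalue of $Y$ is $O(\omega^{d_i})$. If $\langle X^c(\omega),Y\rangle=O(\omega)$, the $i$th smallest eigenvalue of $Y$ is $O(\omega^{1-d_i})$.*

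**Proof.** Since $S^c(\omega)=\omega X^c(\omega)^{-1}$, the first hypothesis bounds the trace of $X^c(\omega)^{-1/2}YX^c(\omega)^{-1/2}$ by a constant $K$. Hence $Y\preceq KX^c(\omega)$, and (1.8) applies. In the same way, the second hypothesis gives $Y\preceq KS^c(\omega)$. ∎

The next lemma estimates the product of two eigenvalues that obey such bounds.

**Lemma 2.3.** *Let the rule be regular and let $a\in[0,1]$. Let $\omega\ge\nu_0$, $x$ and $s=g_\mu(x)$ depend on $\mu$, with $x=O(\omega^a)$ and $s=O(\omega^{1-a})$.*

*(a) If $0<a<1$ and $\nu_a=o(\nu_0)$, then $xs=o(\omega)$.*

*(b) If $a=0$ or $a=1$, then $xs\le\omega/(2n)+O(\nu_a)$.*

**Proof.** Since $g_\mu$ is decreasing, (1.5) implies that $x\le\nu_a^a$ or $s\le\nu_a^{1-a}$. As $\nu_a=o(\omega)$, part (a) follows. For $a=0$, write $x\le K$ and $s\le K\omega$, and put $\eta=1/(2nK)$. If $x\le\eta$, then $xs\le\omega/(2n)$. Otherwise $xs\le Kg_\mu(\eta)=O(\nu_0)$. The case $a=1$ is symmetric. ∎

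We can now give a condition under which the trajectory of a given problem has the desired limit.

**Proposition 2.1.** *Let Assumption 1 hold, let $\delta$ and $d_i$ be as in (1.7) and (1.8), and let the rule be regular. If*

$$\nu_{d_i}=o(\nu_0)\ \text{ for }p<i\le q,\qquad\text{and}\qquad\nu_1=o(\nu_0^{1-\delta}),\tag{2.2}$$

*then $X(\mu)$ converges to the $\pi$-center.*

**Proof.** It suffices to show that every sequence $\mu\to0^+$ has a subsequence along which the conclusion holds, so we pass to subsequences freely. Suppressing $\mu$, write

$$X=\sum_{i=1}^nx_iv_iv_i^T,\qquad S=\sum_{i=1}^ns_iv_iv_i^T,$$

with orthonormal $v_i$, $x_1\ge\dots\ge x_n$ and $s_i=g_\mu(x_i)$. Note that $s_1\le\dots\le s_n$. The proof has three steps.

First, we bound the duality gap. Let $\bar\omega=\langle X,S\rangle+\nu_0+\nu_1$, which tends to zero by Lemma 2.1. By (1.6), both $\langle X,S^c(\bar\omega)\rangle$ and $\langle X^c(\bar\omega),S\rangle$ are at most $(n+1)\bar\omega$. Lemma 2.2 gives

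$$x_i=O(\bar\omega^{d_i}),\qquad s_i=O(\bar\omega^{1-d_i}),\qquad i=1,\dots,n.\tag{2.3}$$

Summing the estimates of Lemma 2.3 yields $\langle X,S\rangle\le\bar\omega/2+O(\nu_0+\nu_1)$. Hence $\bar\omega=O(\nu_0+\nu_1)$.

Second, we remove the contribution of the smallest eigenvalues of $X$, which dominates if $\nu_1$ is much larger than $\nu_0$. Put $Z=\sum_{i>q}x_iv_iv_i^T$ and $Y=X-Z$. For any dual feasible $S'$ and any dual optimal $S^*$, identity (1.6) can be written as

$$\langle Y,S'\rangle=\Delta_D(S')+\langle Y,S^*\rangle-\langle Z,S'-S^*\rangle.\tag{2.4}$$

Let $\hat S$ be the dual optimal solution nearest to $S$, and define

$$\omega=\nu_0+\Delta_D(S)+\langle Y,\hat S\rangle.$$

Then $\nu_0\le\omega\le\bar\omega$, and $\|S-\hat S\|=O(\omega^\delta)$ by (1.7). From (2.2) and (2.3) we have $\|Z\|=O(\nu_0+\nu_1)=o(\nu_0^{1-\delta})$, so that $\|Z\|\,\omega^\delta=o(\omega)$. Therefore (2.4), with $S'=S$ and $S^*=\hat S$, gives

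$$\sum_{i\le q}x_is_i=\omega-\nu_0+o(\omega).\tag{2.5}$$

We claim that

$$\omega=O(\nu_0),\qquad\text{and}\qquad x_i=O(\nu_0^{d_i}),\quad s_i=O(\nu_0^{1-d_i})\quad\text{for }i\le q.\tag{2.6}$$

If $\nu_1\le\nu_0$ along a subsequence, then $\bar\omega=O(\nu_0)$ there and the claim follows from (2.3).

Otherwise we may assume that $\nu_1>\nu_0$. Then (2.3) gives $x_i\le K\nu_1$ for $i>q$ and some constant $K$. Choose $c>0$ with $\sigma(c)>K$. Eventually $x_i<g_\mu^{-1}(c)$, that is, $s_i>c$ for $i>q$. Since $\|S-\hat S\|\to0$, it follows that $\hat S\succeq(c/2)Q_3Q_3^T$. The dual optimal set is bounded, so there is a constant $K'$ such that $S^*\preceq K'\hat S$ for every dual optimal $S^*$.

Now use (2.4) with $S'=S^c(\omega)$ and with $S^*$ the optimal solution nearest to it. The three terms on the right are $O(\omega)$, $O(\omega)$ and $o(\omega)$. Also, $\langle X^c(\omega),S\rangle\le(n+1)\omega$ by (1.6). Lemma 2.2 gives $x_i=O(\omega^{d_i})$ and $s_i=O(\omega^{1-d_i})$ for $i\le q$. By Lemma 2.3, the left-hand side of (2.5) is at most $\omega/2+O(\nu_0)$. Hence $\omega=O(\nu_0)$, and (2.6) is proved.

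Third, we pass to the limit. By (2.6) and Lemma 2.3, $x_is_i=o(\nu_0)$ for $p<i\le q$. For $i\le p$ we have $s_i=O(\nu_0)$, and since $\pi$ tends to infinity at zero, $x_i$ is bounded away from zero. We may assume that all $x_i$ and $v_i$ converge. The limit of $X$ is then an optimal solution $Q_1UQ_1^T$ with $U\succ0$. For any optimal $X^*=Q_1VQ_1^T$, equation (2.5) gives

$$\sum_{i\le p}s_i\,v_i^TX^*v_i\le\langle X^*,S\rangle=\Delta_D(S)\le\omega-\nu_0=\sum_{i\le p}x_is_i+o(\nu_0).$$

Dividing by $\nu_0$ and taking limits, we obtain $\langle\pi(U),V\rangle\le\langle\pi(U),U\rangle$. This is (2.1). ∎

The third step is the familiar argument from the strictly complementary case; cf. [13]. The first two steps show that the terms which obstruct it in general are negligible.

## 3. Characterization of the trajectories

The examples of Section 1.2 detect every rational exponent. This is the content of the following lemma.

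**Lemma 3.1.** *Let the rule be regular and let $a=k/N$. If $z_0\to1$ along the trajectory of (1.9), then $\nu_a=o(\nu_0)$.*

**Proof.** We use the notation of Section 1.2 and prove that

$$s=o(\nu_0^{1-a})\qquad\text{and}\qquad z_{2k}=o(\nu_0^a).\tag{3.1}$$

This suffices, since $s=g_\mu(z_{2k})$ and (1.5) imply that $\nu_a^a\le z_{2k}$ or $\nu_a^{1-a}\le s$.

Let $H(z)$ have eigenvalues $\lambda_0\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $v_i$, and put $\ell_i=\lambda_ig_\mu(\lambda_i)$. By Lemma 2.1 and the hypothesis, $H(z)\to e_0e_0^T$. Thus $\lambda_0\to1$, and we may take $v_0\to e_0$. Regularity gives

$$r\sim g_\mu(\lambda_0)\sim\ell_0\sim\nu_0.\tag{3.2}$$

Let $f(t)=(1,t,\dots,t^N)^T$. The choice $h_j=t^j$ in (1.11) yields

$$t^{2N}+r-st^{2k}=f(t)^TTf(t)\ge g_\mu(\lambda_0)\,(v_0^Tf(t))^2.\tag{3.3}$$

Fix $\eta>0$ and take $t^{2N}=\eta\nu_0$. Then $f(t)\to e_0$, and (3.2) gives $s(\eta\nu_0)^a\le\eta\nu_0+o(\nu_0)$. Hence $\limsup s/\nu_0^{1-a}\le\eta^{1-a}$. As $\eta$ is arbitrary, the first half of (3.1) follows.

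The matrix $T$ is bounded by Lemma 2.1. By (3.3), any accumulation point $\bar T\succeq0$ satisfies $f(t)^T\bar Tf(t)=t^{2N}$ for all $t$. If squares of real polynomials add up to $t^{2N}$, each of the polynomials is a multiple of $t^N$. Therefore $T\to e_Ne_N^T$. The largest eigenvalue of $T$ belongs to $v_N$, so the numbers $c_i=(e_N^Tv_i)^2$ tend to zero for $i<N$.

Equation (1.12) reads

$$\sum_{i=0}^N\ell_i\,v_i^TDv_i+(N-k)\,sz_{2k}=Nrz_0.$$

By (3.2), the term with $i=0$ and the right-hand side are both $N\nu_0+o(\nu_0)$. The other terms are nonnegative, and $D\succeq I-e_Ne_N^T$. Consequently,

$$sz_{2k}=o(\nu_0),\qquad\ell_i=o(\nu_0)\ \text{ for }0<i<N,\qquad\ell_N(1-c_N)=o(\nu_0).$$

By (1.11), $1=e_N^TTe_N\ge g_\mu(\lambda_N)c_N$, so that $\ell_N-\lambda_N\le\ell_N(1-c_N)$. Taking $h=z$ in (1.11), we now get

$$z_{2N}-\lambda_N=(\ell_0-rz_0)+\sum_{0<i<N}\ell_i+(\ell_N-\lambda_N)+sz_{2k}\le o(\nu_0).$$

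The matrix $H(z)-\lambda_Ne_Ne_N^T$ is positive semidefinite and Hankel. Applying (1.10) to it gives $z_{2k}\le z_0^{1-a}(z_{2N}-\lambda_N)^a=o(\nu_0^a)$, which completes (3.1). ∎

Combining the lemma with Proposition 2.1 gives the characterization for the primal limit. Here and below, "every problem" means every problem (1.1), of any order, that satisfies Assumption 1.

**Theorem 3.1.** *For a regular rule, the following statements are equivalent.*

*(a) For every problem, $X(\mu)$ converges to the $\pi$-center.*

*(b) For every problem, $X(\mu)$ converges, and problems with the same primal optimal set have the same limit.*

*(c) $\nu_a=o(\nu_0)$ for every rational $a\in(0,1)$.*

**Proof.** The $\pi$-center depends only on the optimal set, so (a) implies (b).

Assume (b). Interchanging the first two rows and columns in (1.9) gives a problem with the same optimal set, and its trajectory is obtained by the same interchange. The common limit is thus invariant under the interchange, so $z_0\to1$. Lemma 3.1 gives (c).

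Assume (c) and consider any problem. The first part of (2.2) holds because the $d_i$ are rational. For the second part, choose a rational $a\in(1-\delta,1)$. Eventually $\nu_a\le\nu_0<1$, and then $g_\mu(\nu_a^a)=\nu_a^{1-a}<1=g_\mu(\nu_1)$. Hence $\nu_1<\nu_a^a\le\nu_0^a=o(\nu_0^{1-\delta})$. Proposition 2.1 gives (a). ∎

Exchanging the primal and the dual replaces $g_\mu$ by $g_\mu^{-1}$, $\pi$ by $\sigma$, and $\nu_a$ by $\nu_{1-a}$. The corresponding condition for $S(\mu)$ is therefore $\nu_a=o(\nu_1)$. When the two analytic centers are the target, regularity need not be assumed, because it follows from the convergence.

**Theorem 3.2.** *Let an arbitrary rule be given. Then $X(\mu)$ and $S(\mu)$ converge to the primal and dual analytic centers for every problem if and only if both of the following hold.*

*(i) $\nu_0\to0$, $\nu_1\to0$, and $xg_\mu(x)\sim\nu_0$ and $sg_\mu^{-1}(s)\sim\nu_1$ for all fixed $x,s>0$.*

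*(ii) $\nu_a=o(\min\{\nu_0,\nu_1\})$ for every rational $a\in(0,1)$.*

**Proof.** Condition (i) says that the rule is regular with $\pi(x)=\sigma(x)=1/x$. Given (i), Theorem 3.1 and its dual show that the convergence is equivalent to (ii). It remains to derive (i) from the convergence.

Take $n=2$, $C=0$ and the single constraint $x_{11}/\alpha_1+x_{22}/\alpha_2=2$, where $\alpha_1,\alpha_2>0$. The analytic centers are $\operatorname{diag}(\alpha_1,\alpha_2)$ and $0$. Since $S(\mu)$ is a multiple of $\operatorname{diag}(1/\alpha_1,1/\alpha_2)$, the matrix $X(\mu)$ is diagonal and

$$g_\mu(x_{22})/g_\mu(x_{11})=\alpha_1/\alpha_2.$$

Fix $x>0$. If $\alpha_1<1$ and $\alpha_2>x$, then eventually $x_{11}<1$ and $x_{22}>x$. This gives $\nu_0\le g_\mu(x_{11})\to0$ and $g_\mu(x)/\nu_0\ge\alpha_1/\alpha_2$. If $\alpha_1>1$ and $\alpha_2<x$, the last inequality is reversed. Letting $(\alpha_1,\alpha_2)\to(1,x)$, we find that $g_\mu(x)/\nu_0\to1/x$. The other half of (i) follows by exchanging the primal and the dual. ∎

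## 4. Discussion of particular rules

A small and symmetric change of the central path equation satisfies the conditions of Theorem 3.2.

**Corollary 4.1.** *Let $\beta=\beta(\mu)\in[0,1/2]$. Under Assumption 1, for each $\mu$ there is a unique strictly feasible pair with*

$$XS=\mu(X+S)^\beta.\tag{4.1}$$

*These pairs converge to the primal and dual analytic centers for every problem if and only if $\beta\to0$ and $\beta\ln(1/\mu)\to\infty$.*

**Proof.** The function $xs/(x+s)^\beta$ increases from zero to infinity in each variable. Hence $xs=\mu(x+s)^\beta$ defines a rule, with $g_\mu^{-1}=g_\mu$. Equation (4.1) makes $XS$ symmetric, so $X$ and $S$ commute, and (4.1) is equivalent to $S=g_\mu(X)$.

For fixed $x$ we have $g_\mu(x)\sim\mu x^{\beta-1}$. Thus $\nu_0=\nu_1\sim\mu$, and (i) holds exactly when $\beta\to0$. Let $0<a<1$ and $a'=\min\{a,1-a\}$. Eventually $\nu_a<1$, and $\nu_a=\mu(\nu_a^a+\nu_a^{1-a})^\beta$ gives $(1-a'\beta)\ln\nu_a=\ln\mu+O(1)$. Therefore

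$$\ln\frac{\nu_a}{\mu}=-\frac{a'\beta}{1-a'\beta}\ln\frac1\mu+O(1),$$

and (ii) holds exactly when $\beta\ln(1/\mu)\to\infty$. ∎

For instance, $\beta=(\ln(1/\mu))^{-1/2}$ may be used for small $\mu$.

For other rules it is convenient to restate the condition. By (1.5) and monotonicity, $\nu_a=o(\nu_0)$ holds for a given $a\in(0,1)$ if and only if

$$xg_\mu(x)=o(\nu_0)\quad\text{at }x=(\eta\nu_0)^a,\quad\text{for every fixed }\eta>0.\tag{4.2}$$

A fixed barrier with weight $\mu$ gives $g_\mu=\mu g$. If this rule is regular, (4.2) shows that the primal limit is always determined by the optimal set exactly when $xg(x)\to0$ as $x\to0^+$. For the powers $g(x)=x^{-\gamma}$, $\gamma>0$, we have

$$\nu_a=\mu^{1/(1-a+a\gamma)}.\tag{4.3}$$

So the primal limit is always determined by its optimal set if and only if $\gamma<1$, and the dual limit if and only if $\gamma>1$. The logarithmic barrier is the only member of this family for which both properties fail.

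The scaled barriers of [3] give $g_\mu(x)=g(x/\mu)$. Suppose that $tg(t)$ equals $(\ln t)^j$ or $\exp\sqrt{\ln t}$ for large $t$. In both cases the rule is regular with $\pi(x)=1/x$, and at the point in (4.2) we have $\ln(x/\mu)\sim(1-a)\ln(1/\mu)$. The ratio $xg_\mu(x)/\nu_0$ tends to $(1-a)^j$ in the first case and to zero in the second. Thus no power of the logarithm repairs the primal limit, whereas the factor $\exp\sqrt{\ln t}$ does.

The restriction to rational exponents cannot be dropped. Take a rule from Corollary 4.1 that satisfies (i) and (ii), and add $\mu\zeta/(x+\zeta)^2$ to $g_\mu(x)$, where $\zeta=\mu^c$ and $c\in(0,1)$ is irrational. At $x=\Theta(\mu^a)$, the product $xg_\mu(x)$ changes by $o(\mu)$ if $a\ne c$, and by $\Theta(\mu)$ if $a=c$. The new rule still satisfies (i) and (ii), but (4.2) fails for $a=c$.

Finally, let a regular rule satisfy condition (c) of Theorem 3.1, and let $0<p<q$. The proof of Proposition 2.1 shows that the smallest eigenvalue of $X(\mu)S(\mu)$ is $o(\langle X(\mu),S(\mu)\rangle)$. The trajectory therefore leaves even the wide neighborhoods of the central path. Section 6 shows that this does not prevent polynomial complexity.

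## 5. The strict complementarity case

If only strictly complementary problems are considered, the intermediate scales play no role. A condition on the two ends of the curve remains.

**Theorem 5.1.** *For a regular rule, statements (a) and (b) of Theorem 3.1, restricted to strictly complementary problems, are each equivalent to $\nu_1^2=o(\nu_0)$.*

**Proof.** With $p=q$ and $\delta=1/2$, condition (2.2) reduces to $\nu_1^2=o(\nu_0)$. This condition therefore implies (a), which implies (b).

Assume (b) and consider

$$\begin{array}{ll}\text{minimize}&z\\ \text{subject to}&X=\operatorname{diag}(2-u,B)\succeq0,\qquad B=\begin{pmatrix}u&z\\z&z\end{pmatrix}.\end{array}$$

The optimal solutions are $\operatorname{diag}(2-u,u,0)$ with $0\le u\le2$, and $\operatorname{diag}(0,0,1)$ is dual optimal. Assumption 1 and strict complementarity hold. As in Theorem 3.1, symmetry gives $u\to1$.

Dual feasibility of $S=\operatorname{diag}(r,T)$ means that $t_{11}=r$ and $2t_{12}+t_{22}=1$. Since $r\sim\nu_0$ and $T\succeq0$ is bounded, $T\to\operatorname{diag}(0,1)$.

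Let $\lambda_+\to1$ and $\lambda_-\to0$ be the eigenvalues of $B$, and let $(\cos\varphi,\sin\varphi)^T$, with $\varphi\to0$, be an eigenvector for $\lambda_+$. The largest eigenvalue of $T$ is $g_\mu(\lambda_-)$, so $g_\mu(\lambda_-)\to1$, and regularity gives $\lambda_-\sim\nu_1$. In the equation

$$r=t_{11}=g_\mu(\lambda_+)\cos^2\varphi+g_\mu(\lambda_-)\sin^2\varphi,$$

both $r$ and the first term on the right are $\nu_0+o(\nu_0)$. Hence $\sin^2\varphi=o(\nu_0)$. Finally, $\lambda_-\le z=(\lambda_+-\lambda_-)\cos\varphi\sin\varphi$, so that $\nu_1^2=o(\nu_0)$. ∎

By (4.3), the power rules satisfy this condition exactly when $\gamma<2$. Strict complementarity thus moves the threshold from the logarithmic barrier to the inverse barrier.

## 6. A polynomial path-following method

As is usual for short-step methods, we assume that a point near the central path is given. Precisely, let $X^0$ be strictly feasible, let $\mu_0>0$, and let the Newton decrement of $\langle C,X\rangle/\mu_0-\ln\det X$ on the feasible set be at most $1/15$ at $X^0$.

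The analytic center is equivariant under congruence transformations, so we may take $X^0=I$. We also multiply $C$ by $3/(2\mu_0)$. The orthogonal projection $E$ of $C-\frac32I$ onto $\mathcal L$ then has $\|E\|\le1/10$. Hence $\tilde S=\frac32I+E$ is dual feasible, and $I\preceq\tilde S\preceq2I$.

For parameters $t\ge w\ge1\ge\tau>0$, define

$$f(X)=t\langle C,X\rangle+B(X),\qquad B(X)=-\ln\det X-w\ln\det(X+\tau I).$$

The second term of $B$ is a shifted barrier in the sense of Polyak [17]. Let $\bar X$ be the minimizer of $f$ on the feasible set. It solves (1.4) for the function $g(x)=(1/x+w/(x+\tau))/t$, which gives extra weight to the eigenvalues above $\tau$.

Let $\|\cdot\|_X$ be the norm on $\mathcal L$ defined by the Hessian of $f$ at $X$, and let $\|\cdot\|_X^*$ be its dual. The Newton decrement is $\lambda(X)=\|\nabla f(X)\|_X^*$. The function $B$ is a self-concordant barrier with parameter $n(1+w)\le2nw$. We use the following standard consequences; see Nesterov [15, Thms. 4.1.6, 4.1.13, 4.1.14 and 4.2.7].

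- If $\lambda=\lambda(X)<1$, then $\|X-\bar X\|_X\le\lambda/(1-\lambda)$. A Newton step stays strictly feasible and gives a decrement of at most $\lambda^2/(1-\lambda)^2$.
- If $\|X'-X\|_X\le\rho<1$, the local norms at $X$ and $X'$ differ by at most the factor $1/(1-\rho)$.
- If $\lambda(X)\le1/10$, then $\Delta_P(X)\le4nw/t$.

The method starts at $X^0=I$ with $t=w=\tau=1$, where $\lambda(X^0)\le\|E\|\le1/10$. An *iteration* consists of one of the following updates, followed by one Newton step.

$$\begin{array}{lll}\text{(A)}&t\leftarrow(1+\alpha)t,&\alpha=1/(10\max\{1,\|tC\|_X^*\}),\\ \text{(B)}&(t,w)\leftarrow(1+\alpha)(t,w),\quad&\alpha=1/(12\sqrt n),\\ \text{(C)}&\tau\leftarrow\tau/(1+\alpha),&\alpha=1/(10\sqrt{nw}).\end{array}$$

When an update is repeated until a target value is reached, the last $\alpha$ is reduced so that the target is met exactly. All updates preserve $t\ge w\ge1\ge\tau$. The following lemma shows that proximity is preserved as well.

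**Lemma 6.1.** *If $\lambda(X)\le1/10$, then the decrement is at most $1/5$ after each of the updates, also with a reduced $\alpha$. It is at most $1/10$ after the Newton step.*

**Proof.** No update decreases the Hessian, so no update increases the dual norm. Update (A) adds $\alpha tC$ to the gradient, which has dual norm at most $1/10$. After (B) the gradient is $(1+\alpha)\nabla f(X)+\alpha X^{-1}$, which has dual norm at most $(1+\alpha)/10+\alpha\sqrt n<1/5$.

If (C) changes $\tau$ to $\tau'$, the gradient changes by $-w(\tau-\tau')(X+\tau'I)^{-1}(X+\tau I)^{-1}$. The new dual norm of this matrix is at most

$$\sqrt w\,(\tau-\tau')\,\|(X+\tau I)^{-1}\|\le\alpha\sqrt{nw}\le1/10.$$

In all cases, the Newton step gives a decrement of at most $1/16$. ∎

The barrier parameter only shows that $O(\sqrt{nw}\ln t)$ updates of type (A) are needed, which is too weak when $w\to\infty$. The next lemma removes the factor $\sqrt w$, using that the shifted term is bounded above on the cone. The relation between the length of a path and the growth of its barrier is taken from Nesterov and Nemirovski [16].

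**Lemma 6.2.** *For all admissible parameters, $\operatorname{trace}\bar X\le4n$. For fixed $w$ and $\tau$, the number of updates (A) needed to raise $t$ to a value $t_+$ is at most*

$$1+20\sqrt n\,\bigl(2\ln(4t_+)+w\ln(5/\tau)\bigr).$$

**Proof.** The matrix $S=(\bar X^{-1}+w(\bar X+\tau I)^{-1})/t$ is dual feasible, and $\langle\bar X,S\rangle\le2nw/t\le2n$. From $\langle\bar X-I,S-\tilde S\rangle=0$ we get $\operatorname{trace}\bar X+\operatorname{trace}S\le4n$. In particular, $\operatorname{trace}\bar X^{-1}\le4nt$. The inequality of arithmetic and geometric means gives

$$-n\ln4-nw\ln5\le B(\bar X)\le n\ln(4t)+nw\ln(1/\tau).$$

Regard $\bar X$ as a function of $t$ and put $\Psi(t)=B(\bar X(t))+n\ln t$. The total increase of $\Psi$ is then at most $n(2\ln(4t_+)+w\ln(5/\tau))$. Differentiating the optimality condition for $\bar X(t)$ gives

$$\frac{d\Psi}{d\ln t}=\bigl(\|tC\|^*_{\bar X(t)}\bigr)^2+n.$$

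Consider an unreduced update at the iterate $X$, and let $\chi=\|tC\|_X^*$. For $t'\in[t,(1+\alpha)t]$, Lemma 6.1 gives $\|X-\bar X(t')\|_X\le1/4$, so that $\|t'C\|^*_{\bar X(t')}\ge3\chi/4$. The update therefore increases $\Psi$ by at least

$$\Bigl(\tfrac9{16}\chi^2+n\Bigr)\ln(1+\alpha)\ge\sqrt n\,\max\{1,\chi\}\,\frac\alpha2=\frac{\sqrt n}{20}.$$

Only the last update may be reduced, and the bound follows. ∎

We also need to know how close an iterate is to the primal analytic center, which we denote by $\hat X=Q_1UQ_1^T$.

**Lemma 6.3.** *There is a constant $K$, independent of $t$, $w$ and $\tau$, such that $\lambda(X)\le1/10$ implies*

$$\|X-\hat X\|^2\le K\Bigl(\frac1w+\tau+\frac{(w/t)^\delta}{\tau}\Bigr).$$

**Proof.** In this proof the constants in $O$ are independent of the parameters. We have $\|X-\bar X\|_{\bar X}\le1/8$. Since $\bar X+\tau I\preceq(4n+1)I$, it follows that $\|X-\bar X\|^2=O(1/w)$.

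Let $\phi(X)=-\ln\det(X+\tau I)$ and $h=t\langle C,\cdot\rangle+w\phi$. Optimality of $\bar X$ gives

$$\langle\nabla h(\bar X),\hat X-\bar X\rangle=\langle\bar X^{-1},\hat X-\bar X\rangle\ge-n.$$

By convexity, $h(\bar X)\le h(\hat X)+n$. As $\langle C,\bar X\rangle\ge\langle C,\hat X\rangle$, we get $\phi(\bar X)\le\phi(\hat X)+n/w$.

Let $X^*=Q_1VQ_1^T$ be the optimal solution nearest to $\bar X$. Since $\Delta_P(\bar X)\le2nw/t$, the bound (1.7) gives $\rho=\|\bar X-X^*\|=O((w/t)^\delta)$. The function $\phi$ has Lipschitz constant $\sqrt n/\tau$ on $\mathcal S^n_+$, so

$$\phi(X^*)-\phi(\hat X)\le n/w+\sqrt n\,\rho/\tau.$$

On the compact optimal set, $\phi$ is strongly convex with a modulus $2c>0$ that is independent of $\tau\le1$. Together with (2.1), this gives

$$\phi(X^*)-\phi(\hat X)\ge c\|V-U\|^2-\langle(U+\tau I)^{-1},V-U\rangle\ge c\|V-U\|^2-O(\tau).$$

Hence $\|X^*-\hat X\|^2=O(1/w+\tau+\rho/\tau)$. Since $\rho^2=O(\rho/\tau)$, the triangle inequality completes the proof. ∎

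The method runs in stages $j=0,1,2,\dots$. Stage $j$ begins with $w=2^j$ and $\tau=2^{-j}$. It applies (A) until $\ln t=\Lambda_j$, where $\Lambda_j=(j+1)2^j$. It then applies (C) until $\tau$ has been halved, and (B) until $w$ has been doubled. The stages are well defined, since $\Lambda_j+\ln2<\Lambda_{j+1}$. No knowledge of $p$, $q$, $\delta$ or the $d_i$ is used.

**Theorem 6.1.** *Let Assumption 1 hold, and let $X^0$ and $\mu_0$ satisfy the proximity condition at the beginning of this section. The iterates $X^k$ of the method are strictly feasible and have the following properties.*

*(a) There is an absolute constant $K_0$ such that, for every $\epsilon\in(0,1/2]$ and every $k\ge K_0\sqrt n\ln(1/\epsilon)$, the error in the original objective is at most $\epsilon n\mu_0$.*

*(b) The iterates converge to the primal analytic center. As $k\to\infty$, $\|X^k-\hat X\|=O(\sqrt{\ln k/k})$, with a constant that depends on the problem and the starting point.*

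**Proof.** By Lemma 6.1, all iterates are strictly feasible with $\lambda(X^k)\le1/10$. By Lemma 6.2, stage $j$ uses $O(\sqrt n\Lambda_j)$ updates (A). It also uses $O(\sqrt{n2^j})$ updates (C) and $O(\sqrt n)$ updates (B). Since $\Lambda_{j+1}\ge2\Lambda_j$, stages $0,\dots,j$ together take $O(\sqrt n\Lambda_j)$ iterations. All these constants are absolute.

The ratio $w/t$ never increases, and after stage $j$ it is at most $2^je^{-\Lambda_j}\le e^{-\Lambda_j/2}$. From then on, the error in the original objective is at most $(2\mu_0/3)\,4nw/t\le3n\mu_0e^{-\Lambda_j/2}$. Since $\Lambda_{j+1}\le4\Lambda_j$, the first $j$ with $\Lambda_j\ge2\ln(3/\epsilon)$ has $\Lambda_j\le8\ln(3/\epsilon)$. This proves (a).

During stage $j\ge1$ we have $w\ge2^j$, $2^{-j-1}\le\tau\le2^{-j}$ and $w/t\le e^{-\Lambda_{j-1}/2}$. Lemma 6.3 gives $\|X^k-\hat X\|^2=O(2^{-j})$. In this stage $k=O((j+1)2^j)$, which implies $2^{-j}=O(\ln k/k)$. This proves (b). ∎

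If an admissible exponent in (1.7) is known, a different order of the updates approximates the center much faster.

**Corollary 6.1.** *Under the assumptions of Theorem 6.1, let an exponent $\delta$ satisfying (1.7) be known, and let $\eta\in(0,1/2]$. A strictly feasible $X$ with $\|X-\hat X\|\le K_1\eta$ is found in at most $K_2\sqrt n\,\delta^{-1}\ln(1/\eta)$ iterations. Here $K_1$ depends on the problem and the starting point, and $K_2$ is absolute.*

**Proof.** Starting from $t=w=\tau=1$, apply (C) until $\tau=\eta^2$, then (A) until $t=\eta^{-4/\delta}$, and then (B) until $w=\eta^{-2}$. The first and last phases take $O(\sqrt n\ln(1/\eta))$ iterations, and Lemma 6.2 bounds the second. At the end, each of the three terms in Lemma 6.3 equals $\eta^2$. ∎

This is the same order of work that (1.7) guarantees for the ordinary short-step method to come within $O(\eta)$ of the optimal set at all. Both results apply equally to the dual problem, given a dual starting point near the central path.

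## 7. Summary and discussion

We have determined which trajectories of the form $S=g_\mu(X)$ converge to the primal and dual analytic centers on all strictly feasible primal-dual pairs. The correction term of Sporre and Forsgren [18] is produced by eigenvalues that vanish in both $X$ and $S$. For a regular rule, the primal limit is free of such a correction on all problems precisely when the complementarity product is negligible at every intermediate scale with a rational exponent. The statement of Goldfarb and Scheinberg [7] thus becomes true when the central path is replaced by (4.1) with a suitable $\beta$. Convergence of the iterates to the analytic center is also compatible with the standard iteration bound, without strict complementarity.

The characterization treats all orders $n$ simultaneously. For a fixed order, Proposition 2.1 involves only the exponents that occur in that order, while the examples (1.9) reach the denominators up to $n-3$. The exact condition for a fixed $n$ is left open. We also leave open whether a single sequence of iterates can keep the bound in Theorem 6.1(a) and converge linearly to the analytic center on every problem.
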